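\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title[Sharp thresholds for Discrete CBO]{Sharp Moment Thresholds for Unconditional Consensus in Discrete Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37H10, 37N40, 65K10}
\keywords{Consensus-based optimization, interacting particle systems, almost sure consensus, o-minimal structures}

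\begin{document}

\begin{abstract}
In the Discrete Consensus-Based Optimization (DCBO) method of Byeon, Ha and Won, finitely many agents move toward the best one under independent multiplicative noises. For general objectives, its known guarantees are conditional: the agents converge if the best value stops improving, and they reach a consensus unless that value tends to the essential infimum. We remove these provisos and find the thresholds for doing so. Consider isotropic noise in dimension $d$ and a bounded initial sub-level set. Let $A$ be the random factor by which one step multiplies the distance to the current best point. If $\E A^d<1$, a consensus emerges almost surely for every Borel objective and every number of agents, and the expected time to reach tolerance $\varepsilon$ is $O(\varepsilon^{-d})$. If $\E A<1$ and the objective is tame, for example semialgebraic or real-analytic, the agents converge along paths of finite expected length. Both thresholds are sharp for $d\ge2$: above them, a large swarm is almost surely unbounded for some Lipschitz objective with a single local minimizer. We also show that the original alternative holds for all objectives exactly when $\E\log A\le0$, and we prove an unconditional consensus theorem for anisotropic and mixed noises.
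\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $f:\bbr^d\to\bbr\cup\{+\infty\}$ be a Borel function whose effective domain $S$ is closed, and consider the problem
\[
\min_{x\in S}f(x).
\]
Consensus-based optimization (CBO) \cite{PTTM} attacks it with $N$ agents that drift toward a softmin average of their positions. Byeon, Ha and Won \cite{BHW} replaced this average by the position $p_n$ of the best agent. In their \emph{Discrete CBO} (DCBO), each agent is assigned once and for all either the anisotropic or the isotropic rule:
\begin{subequations}\label{update}
\begin{align}
x^i_{n+1}&=x^i_n+\gamma^1(p_n-x^i_n)+\gamma^2(p_n-x^i_n)\odot\eta^i_n,\label{aniso}\\
x^i_{n+1}&=x^i_n+\bar\gamma^1(p_n-x^i_n)+\bar\gamma^2\|p_n-x^i_n\|\,\eta^i_n/\sqrt d.\label{iso}
\end{align}
\end{subequations}
Here $\gamma^1,\bar\gamma^1\in(0,1)$ and $\gamma^2,\bar\gamma^2>0$ are four parameters, $\odot$ is the entrywise product, and the $\eta^i_n$ are independent standard Gaussian vectors. The algorithm stops when
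\[
D_n:=\max_{i}\|x^i_n-p_n\|
\]
falls below a tolerance. We study the recursion without stopping.

\begin{definition}[\cite{BHW}]
A sample path reaches a \emph{consensus} if $D_n\to0$. It \emph{converges} if all agents tend to one common point.
\end{definition}

While $p_n$ stands still, each step multiplies the distance from an isotropic agent to $p_n$ by an independent copy of
\[
A:=\big\|(1-\bar\gamma^1)e_1+\bar\gamma^2\eta/\sqrt d\big\|,\qquad \eta\sim\mathcal N_d(0,I).
\]
The difficulty is that $p_n$ may jump infinitely often, and each jump can spread the swarm again. Accordingly, the two general consensus statements in \cite[Theorem 1.1]{BHW} are alternatives. Either $f(p_n)$ improves infinitely often or the path converges. For isotropic noise and a smaller set of parameters, either a consensus emerges or $f_\infty:=\lim_n f(p_n)$ is at most the Lebesgue essential infimum $f^*$ of $f$.

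We show that the matter is decided by the moments
\[
m_s:=\E A^s,\qquad \tilde m_s:=\E|1-\gamma^1+\gamma^2\eta_1|^s .
\]

\begin{theorem}[Summary]\label{T1}
Suppose that $S_0:=\{x\mid f(x)\le f(p_0)\}$ is bounded. In (1)--(4), all agents are isotropic.
\begin{enumerate}
\item If $m_d<1$, a consensus emerges almost surely, for every Borel $f$ and every $N$. Moreover,
\[
\E\sum_{n\ge0}D_n^d\le C\,(D_0+\diam S_0)^d,\qquad C=C(N,d,\bar\gamma^1,\bar\gamma^2).
\]
\item If $m_1<1$ and $f$ is tame (Definition \ref{Dtame}), then $\E\sum_nD_n<\infty$ and almost every path converges, for every $N$.
\item The alternative ``consensus or $f_\infty\le f^*$'' holds almost surely for all $f$, $N$ and initial data if and only if $\E\log A\le0$.
\item Let $d\ge2$ and $m_d>1$. There is a coercive Lipschitz function on $\bbr^d$ with a single local minimizer for which $\sup_nD_n=\infty$ almost surely, for all large $N$ and every absolutely continuous initial distribution. If $m_1>1$, this function can be chosen convex and semialgebraic.
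\item Let the two rules be assigned arbitrarily, and let $f\in C^k(\bbr^d)$. Suppose that for each coordinate $j$, the derivatives $\partial_jf,\dots,\partial_j^kf$ have no common zero in $S_0$. If $m_k<1$ and $\tilde m_k<1$, a consensus emerges almost surely, for every $N$.
\end{enumerate}
\end{theorem}

The contributions relative to \cite[Theorem 1.1]{BHW} are the following. First, statement (1) turns the second alternative above into an unconditional consensus, on a larger parameter set and with a bound on the stopping time. Second, statement (2) gives convergence without assuming that the improvements cease. It covers all isotropic parameters treated in \cite{BHW} with nonzero noise, as well as the values used in their experiments, which their theorems do not reach. Third, statements (3) and (4) show that the thresholds belong to the algorithm and not to the proofs. Finally, statement (5) extends unconditional consensus beyond isotropic noise.

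Section \ref{sec:2} discusses earlier work and fixes the model. Section \ref{sec:3} proves (1), (2) and (5) from a single criterion. Section \ref{sec:4} proves (3) and shows that a large swarm does not collapse on a slope. Section \ref{sec:5} proves (4), and Section \ref{sec:6} lists what remains open.

\medskip
\textbf{Notation and assumptions.} We write $[N]=\{1,\dots,N\}$ with $N\ge2$. The norm $\|\cdot\|$ is Euclidean, $B(x,\ell)$ is an open ball, and $\log_+=\max\{\log,0\}$. The initial positions lie in $S$ and are deterministic, except in Section \ref{sec:5}; random initial data are covered by conditioning. We always assume that $S_0$ is bounded, and $L>0$ is any upper bound for its diameter. The symbols $\E_n$ and $\PP_n$ denote conditioning on the history $\mathcal F_n$ up to time $n$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

We use the conditional Borel--Cantelli lemma in the following form. If $\xi_n\ge0$ is $\mathcal F_{n+1}$-measurable, then $\sum\xi_n<\infty$ almost surely on $\{\sum\E_n\xi_n<\infty\}$. The converse also holds when the $\xi_n$ are indicators. We also use that, for $s,\epsilon>0$,
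\begin{equation}\label{elem}
(x+y)^s\le(1+\epsilon)x^s+C_{s,\epsilon}\,y^s,\qquad x,y\ge0.
\end{equation}

\section{Preliminaries}\label{sec:2}

This section places the results in context and records the basic properties of the model.

\subsection{Previous results}
Work on softmin CBO with finitely many agents falls into three groups.
\begin{enumerate}
\item Mean-field methods bound the error at a finite time horizon for large $N$ \cite{FKR,BRV}. Long-time results are available for variants whose noise does not vanish at consensus \cite{BDP,FHKM}.
\item If all agents share the same noise, pairwise differences contract regardless of the consensus point, and almost sure convergence follows \cite{HJK,HHK}.
\item For independent noises, consensus in discrete time is proved in \cite{KHJK,BM} under smallness conditions involving $N$. Exponential stability of the anisotropic softmin system is studied in \cite{GHN}.
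\end{enumerate}
For DCBO itself, the closest results we know are the following.

\begin{proposition}[{\cite[Section 3]{BHW}}]\label{Pold}
\leavevmode
\begin{enumerate}
\item If $\inf_{s>0}\tilde m_s<1$ and $\bar\gamma^2\le\bar\gamma^1$, then almost surely either $f(p_n)$ strictly decreases infinitely often or the path converges.
\item If all agents are isotropic and $(1-\bar\gamma^1+\bar\gamma^2)^2\le\frac12$, then almost surely either $f_\infty\le f^*$ or a consensus emerges. If in addition $f$ is continuous on $S$ and has a unique global minimizer, with value $f^*$, then a consensus emerges almost surely.
\end{enumerate}
\end{proposition}

Our proofs do not use Proposition \ref{Pold}, but they borrow several ideas from elsewhere. Glasmachers \cite[Theorem 1]{G} measured the progress of an elitist random search by the volume of the sub-level set, and bounded it below in terms of the success probability. Step 2 of Proposition \ref{Pcrit} adapts his quantile argument. What we add is that this progress pays for the spreading caused by the jumps of $p_n$. Deriving finite length from a gradient inequality goes back to {\L}ojasiewicz; see \cite{K,AMA}. The principle that expansion on linear functions excludes non-stationary limits appears in \cite{ANOK,SW}. The link between moments of a multiplier and large excursions is classical \cite{Kes}.

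\subsection{The model}
Let $F^i(x^i_n,p_n,\eta^i_n)$ be the right-hand side of the rule in \eqref{update} assigned to agent $i$. The recursion is
\[
z^i_n=F^i(x^i_n,p_n,\eta^i_n),\qquad x^i_{n+1}=\Pi z^i_n,\qquad p_n=x^{i_n}_n,
\]
where the \emph{leader} $i_n$ minimizes $(f(x^i_n),i)$ in the lexicographic order. The map $\Pi$ is the identity. If $S$ is convex and all agents are isotropic, we also allow $\Pi$ to be the projection onto $S$, as in \cite{BHW}. Put
\[
r^i_n=\|x^i_n-p_n\|,\qquad \Delta_n=\|p_{n+1}-p_n\|,\qquad a=1-\bar\gamma^1,\qquad \sigma=\bar\gamma^2/\sqrt d .
\]
The leader does not move. Hence $(f(p_n),i_n)$ is lexicographically non-increasing, $p_n\in S_0$, and
\begin{equation}\label{jump}
\Delta_n\le\min\{L,D_{n+1}\}.
\end{equation}
For an isotropic agent, $z^i_n=p_n+a(x^i_n-p_n)+\sigma r^i_n\eta^i_n$. Let $A^i_n=\|ae+\sigma\eta^i_n\|$, where $e=(x^i_n-p_n)/r^i_n$, or $e=e_1$ if $r^i_n=0$. By rotation invariance, given $\mathcal F_n$ the $A^i_n$ are independent copies of $A$. Since $\Pi$ is non-expansive,
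\begin{equation}\label{mult}
\|x^i_{n+1}-p_n\|\le\|z^i_n-p_n\|=A^i_nr^i_n .
\end{equation}
If $r=r^i_n>0$, the conditional density $\varphi$ of $z^i_n$ satisfies
\begin{equation}\label{dens}
\exp\Big(-\frac{(\|z-p_n\|+r)^2}{2\sigma^2r^2}\Big)\le(2\pi\sigma^2r^2)^{d/2}\varphi(z)\le1 .
\end{equation}

Our moment conditions have simple sufficient forms that do not involve $d$.

\begin{proposition}\label{Pmom}
We have $m_d<1\Rightarrow m_1<1\Rightarrow\E\log A<0$. Moreover,
\[
a^2+(\bar\gamma^2)^2\le1\ \Longrightarrow\ m_1<1,\qquad a^2+2(\bar\gamma^2)^2\le1\ \Longrightarrow\ m_d<1 .
\]
\end{proposition}

\begin{proof}
Jensen's inequality gives the first two implications and $m_1^2<m_2=a^2+(\bar\gamma^2)^2$. It remains to prove the last implication for $d\ge2$. Let $g(t)=\E\|ae_1+\sqrt t\,\eta\|^d$. The Laplacian of $\|x\|^d$ is $2d(d-1)\|x\|^{d-2}$. The heat equation and H\"older's inequality therefore give $g'\le d(d-1)g^{1-2/d}$, that is, $(g^{2/d})'\le2(d-1)$. Integrating up to $t=\sigma^2$ yields $m_d^{2/d}\le a^2+2(1-1/d)(\bar\gamma^2)^2$.
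\end{proof}

In particular, the hypothesis of Proposition \ref{Pold}(1) implies $m_1<1$, and that of Proposition \ref{Pold}(2) implies $m_d<1$.

\section{Emergence of a consensus}\label{sec:3}

We first prove a criterion for the summability of $D_n^s$. We then verify it for three classes of objectives.

\subsection{A summability criterion}
The next definition says that a step of size $r$ spreads the value of $f$ over a range of size at least $r^s$, when ranges are measured by a suitable finite measure.

\begin{definition}\label{Dorder}
The objective $f$ has \emph{order $s$} for the given rules if, for all $\theta\in(0,1)$ and $R>0$, there is a finite Borel measure $\nu$ on $\bbr$ such that
\[
\PP\big[f(\Pi F^i(x,p,\eta))\in I\big]\ge\theta\quad\Longrightarrow\quad\nu(I)\ge\|x-p\|^s
\]
whenever $i\in[N]$, $p\in S_0$, $0<\|x-p\|\le R$, and $I\subset(-\infty,f(p_0)]$ is an interval.
\end{definition}

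\begin{proposition}\label{Pcrit}
Let $f$ have order $s\ge1$. Assume $m_s<1$ if some agent is isotropic, and $\tilde m_s<1$ if some agent is anisotropic. Then
\[
\E\sum_{n\ge0}D_n^s\le C\big(D_0^s+\nu(\bbr)\big),
\]
where $\nu$ corresponds to a suitable pair $(\theta,R)$. The numbers $C$, $\theta$ and $R/L$ depend only on $N,d,s$ and the parameters.
\end{proposition}

\begin{proof}
\emph{Step 1: contraction up to the jump of the leader.} Let $\|\cdot\|_{(i)}$ be the Euclidean norm if agent $i$ is isotropic, and the $\ell^s$ norm otherwise. In the second case, one step multiplies each coordinate of $x^i_n-p_n$ by a copy of $1-\gamma^1-\gamma^2\eta_1$. Together with \eqref{mult}, this gives constants $\mu<1$ and $b<\infty$ with
\[
\E_n\|x^i_{n+1}-p_n\|_{(i)}^s\le\mu\|x^i_n-p_n\|_{(i)}^s,\qquad \E_n\|x^i_{n+1}-p_n\|^{2s}\le b^2(r^i_n)^{2s}.
\]
Set $U_n=\sum_i\|x^i_n-p_n\|^s_{(i)}$. By the triangle inequality, \eqref{elem} and the equivalence of norms, there are $c_1,C_1>0$ such that
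\begin{equation}\label{S1}
\E_nU_{n+1}\le U_n-2c_1\sum_i(r^i_n)^s+C_1\E_n\Delta_n^s .
\end{equation}
Put $\epsilon=c_1/C_1$ and $R=\epsilon^{-1/s}L$, and choose $\theta\in(0,\frac12)$ with $b\sqrt{2\theta}\le\epsilon$. Let $\nu$ be given by Definition \ref{Dorder}.

\emph{Step 2: a likely success consumes measure.} The values with which agent $i$ would beat the leader form the interval
\[
J^i_n=\{t\in\bbr\mid (t,i)<(f(p_n),i_n)\text{ lexicographically}\},
\]
and $J^i_{n+1}\subset J^i_n\subset(-\infty,f(p_0)]$. Write $Y=f(x^i_{n+1})$ and
\[
q^i_n=\PP_n[Y\in J^i_n],\qquad \chi^i_n=\one\{q^i_n\ge2\theta,\ 0<r^i_n\le R\}.
\]
Suppose that $\chi^i_n=1$, and let $t$ be the smallest real number with $\PP_n[Y\le t]\ge\theta$. Then $\PP_n[Y<t]\le\theta$, so the interval $I=J^i_n\cap[t,\infty)$ satisfies $\PP_n[Y\in I]\ge\theta$. Hence $\nu(I)\ge(r^i_n)^s$.

Since $(f(p_{n+1}),i_{n+1})\le(Y,i)$, we have $J^i_{n+1}\subset(-\infty,Y)$. Thus $I\subset J^i_n\setminus J^i_{n+1}$ on the event $\{Y\le t\}$. Consequently, whatever the value of $\chi^i_n$,
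\begin{equation}\label{S2}
\E_n\,\nu(J^i_{n+1})\le\nu(J^i_n)-\theta\,(r^i_n)^s\chi^i_n .
\end{equation}

\emph{Step 3: the other successes cost little.} If agent $i\neq i_n$ becomes the leader, then $f(x^i_{n+1})\in J^i_n$. Hence
\[
\Delta_n^s\le\sum_i\min\{L,\|x^i_{n+1}-p_n\|\}^s\,\one\{f(x^i_{n+1})\in J^i_n\}.
\]
By the Cauchy--Schwarz inequality, the $i$-th term has conditional mean at most $b(r^i_n)^s(q^i_n)^{1/2}$. If $r^i_n>R$, this term is also at most $L^s\le\epsilon(r^i_n)^s$. Therefore
\begin{equation}\label{S3}
\E_n\Delta_n^s\le\sum_i(r^i_n)^s(\epsilon+b\chi^i_n).
\end{equation}
By \eqref{S1}--\eqref{S3}, the non-negative process $\Phi_n=U_n+C_1b\,\theta^{-1}\sum_i\nu(J^i_n)$ satisfies
\[
\E_n\Phi_{n+1}\le\Phi_n-c_1D_n^s .
\]
Taking expectations and summing over $n$ completes the proof.
\end{proof}

\subsection{Convergence analysis}
In this subsection all agents are isotropic. The first result needs no regularity of $f$.

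\begin{theorem}[Boundedness implies consensus]\label{TBorel}
If $m_d<1$, then
\[
\E\sum_{n\ge0}D_n^d\le C(N,d,\bar\gamma^1,\bar\gamma^2)\,(D_0+\diam S_0)^d .
\]
In particular, a consensus emerges almost surely.
\end{theorem}

\begin{proof}
Given $\theta$ and $R$, choose $K$ with $\PP[A\ge K]\le\theta/2$. Put $g=f\circ\Pi$ and
\[
G=B(p_0,L+KR)\cap\{g<\infty\}.
\]
Let $x,p,I$ satisfy the premise in Definition \ref{Dorder}, and let $r=\|x-p\|$. By \eqref{mult} and \eqref{dens},
\begin{equation}\label{vol}
\Leb\big(B(p,Kr)\cap G\cap g^{-1}(I)\big)\ge\tfrac\theta2(2\pi\sigma^2)^{d/2}\,r^d .
\end{equation}
So $f$ has order $d$, with $\nu(I)=\frac2\theta(2\pi\sigma^2)^{-d/2}\Leb(G\cap g^{-1}(I))$. For the pair $(\theta,R)$ of Proposition \ref{Pcrit} we have $\nu(\bbr)\le CL^d$. Apply that proposition and let $L\downarrow\diam S_0$.
\end{proof}

For tame objectives, the exponent $d$ drops to $1$. We refer to \cite{vdD} for o-minimal structures.

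\begin{definition}\label{Dtame}
The function $f$ is \emph{tame} if there is an o-minimal structure on the real field in which the graph of $f|_{S\cap B}$ is definable for every ball $B$.
\end{definition}

Semialgebraic functions, continuous or not, are tame. So are real-analytic functions on $\bbr^d$. We need three facts.
\begin{itemize}
\item A definable function is $C^1$ on a definable open subset of its domain whose complement in the domain is Lebesgue null \cite{vdD}.
\item The sets in a definable family have a uniformly bounded number of connected components \cite{vdD}.
\item If $U$ is bounded and open and $h:U\to(0,\infty)$ is definable and differentiable, then there are $c,\rho>0$ and a positive, strictly increasing $C^1$ function $\Psi$ on $(0,\infty)$ such that $\|\nabla(\Psi\circ h)\|\ge c$ on $\{h<\rho\}$ \cite[Theorem 1]{K}.
\end{itemize}

\begin{proposition}\label{Pslab}
Let $g:G\to\bbr$ be definable, with $G\subset\bbr^d$ bounded. There is a finite Borel measure $\nu_0$ on $\bbr$ such that, for all balls $B(x,\ell)$ and intervals $I$,
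\[
\Leb\big(B(x,\ell)\cap g^{-1}(I)\big)\le\ell^{d-1}\nu_0(I).
\]
\end{proposition}

\begin{proof}
After composing with $t\mapsto t/\sqrt{1+t^2}$, we may assume $|g|<1$. Let $U\subset G$ be a definable open set of full measure on which $g$ is $C^1$. For each $t\in[-1,1]$, apply the third fact to $|g-t|$ on $U\cap\{g\ne t\}$, obtaining $c_t,\rho_t,\Psi_t$. Choose a finite set $T$ such that the intervals $(t-\rho_t,t+\rho_t)$, $t\in T$, cover $[-1,1]$. The function
\[
\psi(y)=\sum_{t\in T}c_t^{-1}\Psi_t'(|y-t|)\,\one\{0<|y-t|<\rho_t\}
\]
is non-negative and integrable, and $\psi(g)\|\nabla g\|\ge1$ on $U\setminus g^{-1}(T)$.

There is $M$ such that every level set of $g|_U$ meets every line in at most $M$ components. On a line parallel to $e_j$, a point with $\partial_jg\ne0$ is isolated in its level set. By the one-dimensional change of variables formula, the integral of $(\psi\one_I)(g)|\partial_jg|$ over the part of that line in $U$ is at most $M\int_I\psi$. Fubini's theorem gives
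\begin{align*}
\Leb\big(B(x,\ell)\cap g^{-1}(I\setminus T)\big)&\le\sum_{j=1}^d\int_{B(x,\ell)\cap U}(\psi\one_I)(g)\,|\partial_jg|\\
&\le dM(2\ell)^{d-1}\int_I\psi .
\end{align*}
For the levels in $T$, use $\Leb(B(x,\ell)\cap G)\le(2\ell)^{d-1}\diam G$. Thus the measure $\nu_0=2^{d-1}\big(dM\psi(y)\,\mathrm dy+\diam G\sum_{t\in T}\delta_t\big)$ has the required property.
\end{proof}

\begin{theorem}[Tameness implies convergence]\label{Ttame}
If $f$ is tame and $m_1<1$, then $\E\sum_nD_n<\infty$. The path of each agent has finite expected length, and almost every sample path converges.
\end{theorem}

\begin{proof}
Take $g$ and $G$ as in the proof of Theorem \ref{TBorel}. On a ball $B$ centered at $p_0$, the projection onto a convex $S$ is the nearest-point map of $S\cap B$. Hence $g|_G$ is definable for either choice of $\Pi$. By \eqref{vol} and Proposition \ref{Pslab}, we have $(Kr)^{d-1}\nu_0(I)\ge cr^d$. So $f$ has order $1$, and Proposition \ref{Pcrit} applies. Finally, \eqref{jump} gives $\|x^i_{n+1}-x^i_n\|\le D_n+2D_{n+1}$.
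\end{proof}

\begin{remark}
The stopping time $T_\varepsilon=\inf\{n\mid D_n<\varepsilon\}$ is at most $\varepsilon^{-s}\sum_nD_n^s$. Thus $\E T_\varepsilon=O(\varepsilon^{-d})$ in Theorem \ref{TBorel}, with a constant that depends on $f$ only through $D_0$ and $\diam S_0$. In Theorem \ref{Ttame}, $\E T_\varepsilon=O(\varepsilon^{-1})$.
\end{remark}

\subsection{Mixed diffusions}
An anisotropic step may be concentrated near a coordinate line. We therefore ask that $f$ be nowhere flat along such lines.

\begin{theorem}\label{Tmixed}
Let $f\in C^k(\bbr^d)$ with $k\ge1$. Suppose that for each $j\in[d]$, the functions $\partial_jf,\dots,\partial_j^kf$ have no common zero in $S_0$. Assign the two rules arbitrarily. Assume $m_k<1$ if \eqref{iso} is used, and $\tilde m_k<1$ if \eqref{aniso} is used. Then $\E\sum_nD_n^k<\infty$, and a consensus emerges almost surely.
\end{theorem}

\begin{proof}
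We use the classical sub-level estimate \cite[Section 2]{CCW}: if $h$ is $C^l$ on an interval and $|h^{(l)}|\ge1$ there, then $\{|h|\le t\}$ has length at most $C_lt^{1/l}$.

Fix $j$. Cover the compact set $S_0$ by finitely many open cubes, on each of which $|\partial_j^lf|\ge c$ for some $l\in[k]$. Let $I_0=[\min f,f(p_0)]$. For every interval $I\subset I_0$, the set $f^{-1}(I)$ then meets each line parallel to $e_j$ in a set of length at most $C|I|^{1/k}$.

Let $r=\|x-p\|>0$. Under either rule, $F^i(x,p,\eta)$ has independent Gaussian coordinates, and one of them has standard deviation at least $cr$. Conditioning on the other coordinates gives
\[
\PP[f(F^i(x,p,\eta))\in I]\le C|I\cap I_0|^{1/k}/r
\]
for all intervals $I\subset(-\infty,f(p_0)]$. So $f$ has order $k$, with $\nu$ equal to $(C/\theta)^k$ times Lebesgue measure on $I_0$. Apply Proposition \ref{Pcrit}.
\end{proof}

\begin{example}
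If $f\in C^2(\bbr^d)$ has a positive definite Hessian, one may take $k=2$. The conditions then read $(1-\gamma^1)^2+(\gamma^2)^2<1$ and $(1-\bar\gamma^1)^2+(\bar\gamma^2)^2<1$. A real-analytic $f$ with bounded $S_0$ is non-constant on every line through $S_0$, so by compactness it satisfies the derivative condition for some $k$.
\end{example}

\section{Global optimization}\label{sec:4}

From now on all agents are isotropic. We first find the exact range of the alternative in Proposition \ref{Pold}(2). We then show that a large swarm cannot collapse on a slope.

\subsection{Consensus or global optimization}

\begin{theorem}\label{Tdich}
If $\E\log A\le0$, then almost surely either a consensus emerges or $f_\infty\le f^*$. If $\E\log A>0$, then with positive probability neither occurs for $f(x)=\|x\|^2$ and any distinct nonzero initial positions.
\end{theorem}

\begin{proof}
Let $\E\log A\le0$ and take $L\ge1$. Fix $i$ and write $r_n=r^i_n$. By \eqref{jump} and \eqref{mult}, $r_{n+1}\le A^i_nr_n+L$.

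\emph{Step 1: almost surely, $r_n$ does not tend to infinity.} This is a form of the known recurrence of affine recursions (cf.\ \cite{BBE}), and we include a proof. For $r=e^y$ with $y$ large, put $\xi=\log(A+L/r)\ge-y$. Since $\log(1+x)\le\sqrt x$ and $\E A^{-1/2}<\infty$, we have $\E\xi\le Ce^{-y/2}$. Also $\PP[1\le\xi\le2]\ge c$. By concavity and Taylor's formula,
\[
\sqrt{y+\xi}\le\sqrt y+\frac{\xi}{2\sqrt y}-cy^{-3/2}\one\{1\le\xi\le2\}.
\]
Hence $\E\sqrt{\log(Ar+L)}\le\sqrt{\log r}$ for all $r$ above some $R_1>1$. Start the process $\sqrt{\log_+r_n}$ at any fixed time, and stop it when $r_n\le R_1$. It is a non-negative supermartingale, so it does not tend to infinity.

\emph{Step 2: if $f_\infty>f^*$, then $r_n\to0$ or $r_n\to\infty$.} Fix a rational $t>f^*$. Choose $\rho\ge L$ such that $G=\{f<t\}\cap B(p_0,\rho)$ has positive measure, and put $\pi_n=\PP_n[z^i_n\in G]$. On $\{f_\infty>t\}$ no $z^i_n$ lies in $G$, because $\Pi$ fixes $G$. So $\sum_n\pi_n<\infty$ almost surely on this event. When $r_n>0$, \eqref{dens} gives
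\[
\pi_n\ge c\,r_n^{-d}\exp\Big(-\frac{(2\rho+r_n)^2}{2\sigma^2r_n^2}\Big).
\]
Therefore, on this event, $r_n$ eventually leaves every compact subset of $(0,\infty)$.

Let $R=L+1+2(2\rho+1)$. If $r_n\le1$ and $r_{n+1}>R$, then $\sigma r_n\|\eta^i_n\|>2(2\rho+1)$. Since $\E e^{\|\eta\|^2/4}=2^{d/2}$, for $0<r_n\le1$ this has conditional probability at most
\[
2^{d/2}\exp\Big(-\frac{(2\rho+1)^2}{\sigma^2r_n^2}\Big)\le C\pi_n .
\]
So, almost surely on $\{f_\infty>t\}$, there are only finitely many jumps from $[0,1]$ to $(R,\infty)$. Taking the union over $t$ proves Step 2. The two steps, applied to every $i$, give the first assertion.

Now let $\E\log A>0$ and $f(x)=\|x\|^2$. A random walk with positive drift has a finite infimum, and $A^i_0$ is unbounded. Hence, with positive probability, $r^i_0A^i_0\cdots A^i_n>2\|p_0\|$ for all $n\ge0$ and all $i\ne i_0$. On this event, induction shows that the leader never changes. Then $f_\infty=\|p_0\|^2>0=f^*$, and $D_n>2\|p_0\|$ for all $n\geq1$.
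\end{proof}

\subsection{Large swarms on a slope}
Assume now that $S=\bbr^d$ and that the initial positions are distinct. They then remain distinct almost surely.

\begin{definition}
The function $f$ \emph{descends at $p$ up to scale $w$} if, for each $\ell\in(0,w]$, the ball $B(p,4\ell)$ contains a ball of radius $\ell$ on which $f<\inf_{B(p,\ell)}f$.
\end{definition}

We measure how far the swarm has shrunk below the scale $w$ by
\[
\Lambda_n(w)=\sum_{i\ne i_n}\log_+(w/r^i_n).
\]

\begin{proposition}\label{Pexp}
There are $K\ge2$, $C_0$ and $N_0$, depending only on $d,\bar\gamma^1,\bar\gamma^2$, such that the following holds for $N\ge N_0$ and any $\mathcal F_n$-measurable $w>0$.
\begin{enumerate}
\item $\E_n\Lambda_{n+1}(w)\le\Lambda_n(w)+C_0N$.
\item If $KD_n\le w$ and $f$ descends at $p_n$ up to scale $w$, then $\E_n\Lambda_{n+1}(w)\le\Lambda_n(w)-1$.
\end{enumerate}
\end{proposition}

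\begin{proof}
For $i\ne i_n$, put $\tilde r^i=r^i_{n+1}$ if $i\ne i_{n+1}$, and $\tilde r^i=r^{i_n}_{n+1}$ if $i=i_{n+1}$. Then
\[
\Lambda_{n+1}(w)=\sum_{i\ne i_n}\log_+(w/\tilde r^i).
\]
Let $v^i$ be the position at time $n+1$ of the best agent other than $i$. Given $\mathcal F_n$, it is independent of $\eta^i_n$, and
\[
\tilde r^i\ge\min\{\|x^i_{n+1}-v^i\|,\ \|x^i_{n+1}-p_n\|\}.
\]
By \eqref{dens}, $\PP_n[\tilde r^i\le tr^i_n]\le C(d,\sigma)t^d$ for all $t>0$. Hence $\E_n\log_+(r^i_n/\tilde r^i)\le C_0$, which proves (1).

For (2), choose $K$ with $\log(K/2)\ge4(C_0+1)$ and $\PP[A\le K/2]\ge\frac34$. Among the agents other than the leader, call the $\lceil(N-1)/2\rceil$ closest to $p_n$ \emph{near}, and the rest \emph{far}. Let $\mu$ be the largest $r^i_n$ of a near agent.

For a far agent $j$, use the descent property with $\ell=Kr^j_n\le w$. By \eqref{dens}, this agent lands in the resulting ball with probability at least some $c_K>0$ depending only on $K,d,\sigma$. If it does, then $p_{n+1}\notin B(p_n,\ell)$, so $\Delta_n\ge K\mu$. These trials are conditionally independent. Thus $\PP_n[\Delta_n\ge K\mu]\ge\frac34$ once $N_0$ is large.

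Let $i$ be near. With conditional probability at least $\frac12$, both $\Delta_n\ge K\mu$ and $A^i_n\le K/2$ hold. In that case $i\ne i_{n+1}$ and $\tilde r^i\ge K\mu/2\ge Kr^i_n/2$. For every $i\ne i_n$ we have $w/r^i_n\ge K$, and so
\[
\log_+\frac w{\tilde r^i}\le\log\frac w{r^i_n}+\log_+\frac{r^i_n}{\tilde r^i}-\log\frac K2\cdot\one\{\tilde r^i\ge Kr^i_n/2\}.
\]
Summing over $i$ gives
\[
\E_n\Lambda_{n+1}(w)-\Lambda_n(w)\le(N-1)\big(C_0-\tfrac14\log(K/2)\big)\le-1.\qedhere
\]
\end{proof}

The main use of this proposition is in Section \ref{sec:5}. It also identifies the limit in Theorem \ref{Ttame}.

\begin{proposition}
Let $f\in C^1(\bbr^d)$ be tame, $m_1<1$ and $N\ge N_0$. From any distinct initial positions with $S_0$ bounded, the agents converge almost surely to a critical point of $f$. In particular, the limit is a global minimizer if $f$ is convex.
\end{proposition}

\begin{proof}
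Let $O_w$ be the open set of points $p$ for which
\[
\epsilon:=\sup_{x\in B(p,4w)}\|\nabla f(x)-\nabla f(p)\|<\tfrac15\|\nabla f(p)\|.
\]
For $p\in O_w$ and $\ell\le w$, put $g=\|\nabla f(p)\|$ and $e=\nabla f(p)/g$. Then $f\ge f(p)-(g+\epsilon)\ell$ on $B(p,\ell)$, while $f\le f(p)-(2g-4\epsilon)\ell$ on $B(p-3\ell e,\ell)$. So $f$ descends at $p$ up to scale $w$.

The limit exists by Theorem \ref{Ttame}. If it is not critical, there are a rational $w>0$ and a time $n_0$ such that $p_n\in O_w$ and $KD_n\le w$ for all $n\ge n_0$. For fixed $w$ and $n_0$ this event is null. Indeed, by Proposition \ref{Pexp}(2), the first violation after $n_0$ occurs within conditional expected time $\Lambda_{n_0}(w)<\infty$.
\end{proof}

\section{Counterexamples}\label{sec:5}

This section shows that the exponents $d$ and $1$ in Theorems \ref{TBorel} and \ref{Ttame} cannot be lowered.

\begin{theorem}\label{Tsharp}
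Let $d\ge2$ and $m_d>1$, and let $N_0$ be as in Proposition \ref{Pexp}. There is a coercive $1$-Lipschitz function $f:\bbr^d\to[0,\infty)$, with a single local minimizer, that has the following property. If $N\ge N_0$ and the $x^i_0$ are drawn independently from any absolutely continuous distribution, then $\sup_nD_n=\infty$ almost surely. If $m_1>1$, then $f$ can be chosen convex and semialgebraic.
\end{theorem}

The objective is a valley that narrows along a curve. A large swarm neither stalls in it nor skips much of it, so it takes very many small steps. Each step has a small chance of starting a large excursion, and these chances add up to infinity.

\subsection{The objective}
The floor of the valley is a snowflake arc. The existence of such arcs is due to Assouad \cite{As}; we give a construction for completeness.

\begin{proposition}\label{Psnow}
Let $d\ge2$. For some values $\beta<d$ arbitrarily close to $d$, there is $\zeta:[0,1]\to\bbr^d$ with
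\begin{equation}\label{snow}
c|u-v|\le\|\zeta(u)-\zeta(v)\|^\beta\le C|u-v|,\qquad u,v\in[0,1].
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal K=\{(x_1,x')\mid\|x'\|\le\frac12\min(x_1,1-x_1)\}$ be the double cone around $[0,e_1]$. Let $\mathcal K(e)$ be its similar copy around a segment $e$. It has diameter $|e|$ and lies within $|e|/4$ of $e$. The cones of two distinct edges of a cubic lattice can meet only at a common endpoint. If there is none, they are at least $|e|/2$ apart.

Take a large integer $b$, and a Hamiltonian path $P$ of the grid $b^{-1}\{0,\dots,\lfloor b/(10d)\rfloor\}^{d-1}$ starting at the origin. Define a self-avoiding path from $0$ to $e_1$ in $b^{-1}\mathbb Z^d$ as follows. It passes from each layer $\{x_1=j/b\}$ to the next by one step in direction $e_1$. In a maximal even number of consecutive layers with $\frac13\le j/b\le\frac23$, it also traverses $P$, alternately forward and backward. For large $b$, its number of edges $M$ satisfies $c_db^d\le M<b^d$. So $\beta=\log M/\log b$ is below $d$ and tends to $d$.

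The cones of the edges on the axis lie in $\mathcal K$. The other edges lie in $[\frac13,\frac23]\times\{\|x'\|\le\frac1{10}\}$, a compact subset of the interior of $\mathcal K$. Their cones therefore also lie in $\mathcal K$ for large $b$.

Now replace each edge by a scaled copy of this path, using a signed permutation of the coordinates, and iterate. The $n$-th path has $M^n$ edges in $b^{-n}\mathbb Z^d$. It is self-avoiding by induction, since each copy stays in the cone of the edge it replaces. The constant-speed parametrizations converge uniformly to a map $\zeta$, which sends the $j$-th interval of length $M^{-n}$ into the cone of the $j$-th edge. Hence $\|\zeta(u)-\zeta(v)\|$ is at most $2b^{-n}$ if $|u-v|\le M^{-n}$, and at least $b^{-n}/2$ if $|u-v|>2M^{-n}$. This gives \eqref{snow}.
\end{proof}

Fix $0<s<\beta<d$ with $m_s>1$, and a curve satisfying \eqref{snow}. This is possible by Proposition \ref{Psnow} and the continuity of $s\mapsto m_s$. If $m_1>1$, take $s<1=\beta$ and $\zeta(u)=ue_1$. Put
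\[
\delta=\min\Big\{s,\ \beta-s,\ \frac{d-\beta}2\Big\},\qquad \kappa=2+\frac{2s}{d-\beta},
\]
and choose an integer $\lambda\ge(\kappa+1)/\delta$. Let $f_0(x)=\dist(x,\zeta([0,1]))$.

We first choose the minimizer. Run DCBO with objective $f_0$ from a standard Gaussian configuration in $\bbr^{Nd}$. The events $\{p_n\to\zeta(u)\}$ are disjoint for different $u$, so all but countably many are null. Choose $u_*$ for which this event is null for every $N$, and put $x^*=\zeta(u_*)$. Then
\begin{equation}\label{generic}
\begin{gathered}
\text{for the objective $f_0$ and Lebesgue-almost every initial configuration,}\\
\PP[p_n\to x^*]=0.
\end{gathered}
\end{equation}
Our objective is
\begin{equation}\label{valley}
f(x)=\min_{u\in[0,1]}\max\big\{|u-u_*|^\lambda,\ \|x-\zeta(u)\|\big\}.
\end{equation}
It is $1$-Lipschitz, it satisfies $f\ge f_0$, and it vanishes only at $x^*$. If $\zeta(u)=ue_1$, it is semialgebraic, and it is convex as a partial minimum of a jointly convex function.

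\begin{proposition}\label{Pgeo}
The function \eqref{valley} has the following properties.
\begin{enumerate}
\item It descends at every $p\ne x^*$ up to scale $f(p)/2$. In particular, $x^*$ is its only local minimizer.
\item If $f(x)\ne f_0(x)$, then $f(x)\le C\|x-x^*\|^{\lambda\beta}$.
\item If $z\sim\mathcal N_d(y,\sigma^2r^2I)$, then $\PP[f_0(z)\le t]\le C(t/r)^{d-\beta}$ for all $y\in\bbr^d$ and $r,t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $0<\ell\le f(p)/2$, and let $p'$ minimize $f$ on the closure of $B(p,\ell)$. Then $t:=f(p')\ge\ell$. Let $u$ attain the minimum in \eqref{valley} at $p'$. For $x\in B(\zeta(u),t)$ we have $f(x)<t$, as one sees by moving $u$ slightly toward $u_*$ if $u\neq u_*$. The ball of radius $\ell$ centered at $p'+\frac\ell t(\zeta(u)-p')$ lies in both $B(\zeta(u),t)$ and $B(p,4\ell)$.

(2) Let $\zeta(u)$ be a nearest point of the curve to $x$. Then $f_0(x)<f(x)\le\max\{|u-u_*|^\lambda,f_0(x)\}$, so $f(x)\le|u-u_*|^\lambda$. Now use $\|\zeta(u)-x^*\|\le2\|x-x^*\|$ and \eqref{snow}.

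(3) We may assume $t\le r$. Let $Q$ be a cube of side $r$. By \eqref{snow}, the parameters $u$ with $\dist(\zeta(u),Q)\le t$ lie in an interval of length at most $Cr^\beta$. The image of this interval is covered by $C(r/t)^\beta$ balls of radius $t$. Hence $\Leb(Q\cap\{f_0\le t\})\le Cr^\beta t^{d-\beta}$. Over a grid of such cubes, the suprema of the density of $z$ sum to at most $Cr^{-d}$, which gives the claim.
\end{proof}

\subsection{Failure of a consensus}

\begin{proof}[Proof of Theorem \ref{Tsharp}]
Run DCBO with the objective \eqref{valley}. Constants may now depend on $N$.

The configuration $X_n\in\bbr^{Nd}$ has an absolutely continuous law for every $n$. Indeed, suppose that this holds at time $n$. On $\{i_n=i\}$, agent $i$ keeps its position, while the other agents have a joint density given $X_n$. Fubini's theorem then gives the claim at time $n+1$. In particular, almost surely the agents are distinct and $w_n:=f(p_n)>0$.

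Put $h_n=\max\{D_n,w_n\}$ and $E=\{\sup_nD_n<\infty\}$. We must show that $\PP[E]=0$.

A new leader lies in $\{f_0\le w_n\}$. By \eqref{mult}, the Cauchy--Schwarz inequality and Proposition \ref{Pgeo}(3), we have for $b\in\{s,\beta\}$
\begin{equation}\label{thin}
\E_n\Delta_n^b\le C\sum_{i\ne i_n}(r^i_n)^b\min\{1,w_n/r^i_n\}^{(d-\beta)/2}\le CD_n^{b-\delta}w_n^\delta .
\end{equation}

\emph{Step 1: $\sum_nh_n^s<\infty$ almost surely on $E$.} Let $W_n=\sum_i(r^i_n)^s$. We have $A^i_nr^i_n\le r^i_{n+1}+\Delta_n$, so \eqref{elem} and \eqref{thin} give
\[
m_sW_n\le(1+\epsilon)\E_nW_{n+1}+C_\epsilon W_n\,(w_n^s/W_n)^{\delta/s}.
\]
Since $m_s>1$, there are $c_1>0$ and $M\ge1$ such that $\E_nW_{n+1}\ge(1+c_1)W_n$ whenever $W_n\ge Mw_n^s$. Define
\[
H_n=(W_n-Mw_n^s)_+,\qquad V_n=w_n^s\Lambda_n(w_n/2).
\]
As $w_{n+1}\le w_n$, we have $H_{n+1}\ge(W_{n+1}-Mw_n^s)_+$ and $V_{n+1}\le w_n^s\Lambda_{n+1}(w_n/2)$. By Proposition \ref{Pexp}(1), we always have $\E_nV_{n+1}\le V_n+C_0Nh_n^s$. With $K$ from that proposition, we distinguish three cases.
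\begin{enumerate}
\item[(a)] $W_n\ge Mw_n^s$. Then $\E_nH_{n+1}\ge H_n+c_1W_n\ge H_n+c_1h_n^s$.
\item[(b)] $W_n<Mw_n^s$ and $2KD_n>w_n$. Then $H_n=0$ and $h_n^s\le Mw_n^s$. Let $i$ satisfy $r^i_n=D_n$. At time $n+1$, agents $i$ and $i_n$ are $A^i_nD_n$ apart, so $D_{n+1}\ge A^i_nw_n/(4K)$. Since $A$ is unbounded, there is $c_2>0$ with
\[
\E_nH_{n+1}\ge w_n^s\,\E\big((A/(4K))^s-M\big)_+\ge H_n+c_2h_n^s .
\]
\item[(c)] $W_n<Mw_n^s$ and $2KD_n\le w_n$. Then $H_{n+1}\ge0=H_n$ and $h_n=w_n$. Propositions \ref{Pgeo}(1) and \ref{Pexp}(2) give $\E_nV_{n+1}\le V_n-h_n^s$.
\end{enumerate}
Hence there are small $\alpha,c_3>0$ such that, in all cases,
\begin{equation}\label{drift}
\E_n[H_{n+1}-\alpha V_{n+1}]\ge H_n-\alpha V_n+2c_3h_n^s .
\end{equation}

Next, $H_{n+1}\le W_{n+1}\le Z_nD_n^s$, where $Z_n=N(2\max_iA^i_n)^s$ is integrable, is independent of $\mathcal F_n$, and has a law that does not depend on $n$. Choose $T$ with $\E(Z_n-T)_+\le c_3$, and fix $R>0$. On $\{D_n\le R\}$ we have $\E_n(H_{n+1}-TR^s)_+\le c_3h_n^s$. By \eqref{drift}, the non-negative process $Y_n=(TR^s-H_n)_++\alpha V_n$ therefore satisfies
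\[
\E_nY_{n+1}\le Y_n-c_3h_n^s\quad\text{on }\{D_n\le R\}.
\]
With $\tau_R=\inf\{n\mid D_n>R\}$, this yields $\E_0\sum_{n<\tau_R}h_n^s\le Y_0/c_3<\infty$. Taking the union over integers $R$ completes Step 1. In particular, $h_n\to0$ and $p_n\to x^*$ almost surely on $E$.

\emph{Step 2: $\|p_n-x^*\|=o(w_n^{\delta/\beta})$ almost surely on $E$.} Put $\xi_n=(\Delta_n+2w_n)^\beta w_n^{-\delta}$. By \eqref{thin}, $\E_n\xi_n\le Ch_n^{\beta-\delta}$. Since $\beta-\delta\ge s$, Step 1 and the conditional Borel--Cantelli lemma give $\sum\xi_n<\infty$ almost surely on $E$.

Let $\zeta(u_n)$ be a nearest point of the curve to $p_n$, so that $\|p_n-\zeta(u_n)\|\le w_n$. By \eqref{snow}, $u_n\to u_*$ and $|u_{n+1}-u_n|\le Cw_n^\delta\xi_n$. Since $w_n$ is non-increasing,
\[
|u_n-u_*|\le Cw_n^\delta\sum_{k\ge n}\xi_k=o(w_n^\delta).
\]
Step 2 follows from $\|p_n-x^*\|\le w_n+C|u_n-u_*|^{1/\beta}$ and $\delta<\beta$.

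\emph{Step 3: almost surely on $E$, eventually $f=f_0$ at all agents.} Suppose that $x=x^i_{n+1}$ satisfies $f(x)\ne f_0(x)$. Put $\rho=\|x-p_n\|\le2D_{n+1}$ and $t=\max\{\rho,w_n\}$. If $n$ is large, then $t$ is small, and Step 2 gives $\|x-x^*\|\le2t^{\delta/\beta}$. By Proposition \ref{Pgeo}(2),
\[
f(x)\le Ct^{\lambda\delta}\le Ct^{\kappa+1}\le(t/2)^\kappa .
\]
The Lipschitz bound gives $w_n\le f(x)+\rho\le t/2+\rho$, so $t\le2\rho$. Thus the event
\[
G^i_n=\big\{i\ne i_n,\ f_0(x^i_{n+1})\le\|x^i_{n+1}-p_n\|^\kappa\big\}
\]
occurs. On the other hand, for $r=r^i_n>0$, Markov's inequality and Proposition \ref{Pgeo}(3) give
\begin{align*}
\PP_n[G^i_n]&\le\PP_n[A^i_n>r^{-1/2}]+\PP_n[f_0(x^i_{n+1})\le r^{\kappa/2}]\\
&\le m_{2s}r^s+Cr^{(\kappa/2-1)(d-\beta)}\le Ch_n^s .
\end{align*}
By Step 1, almost surely on $E$ only finitely many $G^i_n$ occur. This proves Step 3.

\emph{Step 4: conclusion.} For each $n_0$, run DCBO with objective $f_0$ from $X_{n_0}$, using the same noises. The law of $X_{n_0}$ is absolutely continuous. By \eqref{generic}, the best point of this auxiliary process tends to $x^*$ with probability zero. But Step 3 shows that, almost surely on $E$, the auxiliary process coincides with the original one for some $n_0$. Its best point then tends to $x^*$ by Step 1. Hence $\PP[E]=0$.
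\end{proof}

\begin{remark}
Suppose that $\E\log A\le0$ and $m_d>1$. For the objective \eqref{valley}, Theorems \ref{Tdich} and \ref{Tsharp} show that $p_n\to x^*$ almost surely although the swarm is unbounded. For $d\ge3$ this happens when $\bar\gamma^1=\bar\gamma^2$ is close to $1$, because $\E\|\eta/\sqrt d\|^d>1$. These parameters are admitted in Proposition \ref{Pold}(1). Its first alternative therefore cannot be dropped for general objectives, even Lipschitz ones with a unique minimizer.
\end{remark}

\begin{example}
The benchmarks of \cite{BHW} use $(\bar\gamma^1,\bar\gamma^2)=(0.4,0.7)$. For these values, $m_2=0.85$ and $m_4=0.7225+1.1858/d$. Hence fully isotropic DCBO converges for every tame objective with bounded $S_0$, in every dimension. For $d=3$ we have $m_3^2\le m_2m_4<0.96$, so a consensus emerges for every Borel objective with bounded $S_0$ when $d\le3$. For $d=4$ we have $m_4>1.01$, and Theorem \ref{Tsharp} provides a Lipschitz objective for which it fails.
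\end{example}

\section{Conclusion}\label{sec:6}

Three thresholds govern isotropic DCBO. The condition $\E A^d<1$ gives a consensus for all Borel objectives, $\E A<1$ gives convergence for all tame objectives, and $\E\log A\le0$ characterizes the alternative between consensus and global optimization.

Several questions remain. We have not settled the boundary cases $\E A^d=1$ and $\E A=1$, and the counterexamples require $d\ge2$ and $N\ge N_0$. We do not claim that the exponent in Theorem \ref{Tmixed} is optimal. Finally, for general multimodal objectives we do not improve the bound in \cite{BHW} on the probability of approaching the global minimum.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{ANOK} Y. Akimoto, Y. Nagata, I. Ono and S. Kobayashi, \emph{Theoretical analysis of evolutionary computation on continuously differentiable functions}, Proceedings of GECCO 2010.

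\bibitem{As} P. Assouad, \emph{Plongements lipschitziens dans $\bbr^n$}, Bull. Soc. Math. France 111 (1983), 429--448.

\bibitem{BBE} M. Babillot, P. Bougerol and L. Elie, \emph{The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case}, Ann. Probab. 25 (1997), 478--493.

\bibitem{BM} S. Bellavia and G. Malaspina, \emph{A discrete consensus-based global optimization method with noisy objective function}, arXiv:2408.10078.

\bibitem{BDP} P. Bianchi, R.-A. Dragomir and V. Priser, \emph{Consensus-based optimization beyond finite-time analysis}, arXiv:2509.12907.

\bibitem{BRV} S. Bonandin, K. Riedl and S. Veneruso, \emph{Strong global convergence of the consensus-based optimization algorithm}, arXiv:2512.10654.

\bibitem{BHW} J. Byeon, S.-Y. Ha and J.-H. Won, \emph{Discrete consensus-based optimization}, arXiv:2403.03430.

\bibitem{CCW} A. Carbery, M. Christ and J. Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. 12 (1999), 981--1015.

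\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina, \emph{From consensus-based optimization to evolution strategies: proof of global convergence}, arXiv:2602.11677.

\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, \emph{Consensus-based optimization methods converge globally}, arXiv:2103.15130.

\bibitem{G} T. Glasmachers, \emph{Global convergence of the (1+1) evolution strategy}, arXiv:1706.02887.

\bibitem{GHN} S. G\"ottlich, J. Heieck and A. Neuenkirch, \emph{Exponential stability of finite-$N$ consensus-based optimization}, arXiv:2510.19565.

\bibitem{HJK} S.-Y. Ha, S. Jin and D. Kim, \emph{Convergence and error estimates for time-discrete consensus-based optimization algorithms}, arXiv:2003.05086.

\bibitem{HHK} M. Herty, H. Huang and H. Kouhkouh, \emph{Convergence of time-discrete finite-particle consensus-based optimization in Hilbert spaces}, arXiv:2608.23066.

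\bibitem{Kes} H. Kesten, \emph{Random difference equations and renewal theory for products of random matrices}, Acta Math. 131 (1973), 207--248.

\bibitem{KHJK} D. Ko, S.-Y. Ha, S. Jin and D. Kim, \emph{Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises}, arXiv:2107.14383.

\bibitem{K} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier 48 (1998), 769--783.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. 27 (2017), 183--204.

\bibitem{SW} M. Schmitt and R. Wanka, \emph{Particle swarm optimization almost surely finds local optima}, Theoret. Comput. Sci. 561 (2015), 57--72.

\end{thebibliography}

\end{document}
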